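# The length of the Kaczmarz–Tanabe type iterations: replacing any number of sweeps by a single sweep

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard form of the Kaczmarz–Tanabe method turns a sweep of projections into one stored matrix. We ask, conversely, how many projections such a matrix requires. For a consistent real system with $m$ nonzero rows and rank $n\ge3$, we prove that $k$ Kaczmarz–Tanabe iterations coincide, for all initial vectors, with one iteration for an equivalent system of $O(m\min\{k,\ln n\})$ equations. This order is attained for every $m\ge n\ge 3$ and $k\ge1$. For the symmetric Kaczmarz–Tanabe method, $2m+2n-3$ equations suffice for all $k$. We also determine, up to absolute constants and for every real singular matrix of norm less than one, the least number of hyperplane projections whose product is that matrix. The results concern exact arithmetic, and the new equations may be dense.

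## 1. Introduction

Algebraic methods of tomography start from a consistent system
$$Ax=b,\qquad A=(a_1,\ldots,a_m)^T\in\mathbb R^{m\times n},\tag{1.1}$$
without zero rows. Projection methods are unaffected by row scaling and never change the component of the iterate in the null space of $A$. We therefore assume that the rows are unit vectors and that $\operatorname{rank}A=n$. For a rank-deficient system, $n$ should be read as the rank. The solution is denoted by $x^*$.

A sweep of the Kaczmarz method [1] projects the iterate onto the $m$ hyperplanes of (1.1) in turn. The iterates after complete sweeps form the Kaczmarz–Tanabe iteration, and satisfy
$$y_k-x^*=Q^k(y_0-x^*),\qquad Q=P_m\cdots P_1,\qquad P_i=I-a_ia_i^T.$$
The matrix $Q$ is singular, and it is a *strict contraction*, i.e., $\|Q\|<1$ in the spectral norm [2]. Kang [3] derived the standard form
$$y_{k+1}=y_k+A^TC^T(b-Ay_k),\tag{1.2}$$
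with a unit upper triangular *compatible matrix* $C$. The same form is obtained in [3] for the symmetric method, whose iteration matrix is $\bar QQ$ with $\bar Q=P_2\cdots P_{m-1}$. That paper compares the symmetric method with the two-step method, whose matrix is $Q^2$. It also notes that (1.2) is hard to tell apart from a simultaneous iterative reconstruction technique (SIRT).

Once the matrix is stored, the number of projections behind it is no longer visible. Does the two-step method really require about $2m$ projections, and the $k$-step method about $km$?

**Definition 1.1.** The **length** $L(S)$ of a real square matrix $S$ is the least number of factors $I-aa^T$, $\|a\|=1$, in a nonempty product equal to $S$. It is $\infty$ if there is no such product.

Suppose the rows of $\tilde A$ are the normals in a shortest factorization of $Q^k$. Then $\tilde Ax=\tilde AA^\dagger b$ is equivalent to (1.1), and one sweep over it maps every $y_0$ to $y_k$. Thus $L(Q^k)$ is the size of the smallest system on which one sweep does the work of $k$ sweeps.

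The qualitative factorization problem was solved over $\mathbb C$ by Kuo and Wu.

**Theorem 1.2** ([4]). *A complex square matrix other than $I$ is a finite product of orthogonal projections if and only if it is unitarily equivalent to $I\oplus S$, where $S$ is a singular strict contraction and the first summand may be absent.*

The closest quantitative work known to us is the following.

- Oikhberg [5] estimated the number of orthogonal projections needed for a strict contraction, using its norm and the dimensions involved. These data do not determine the order of the length: $\operatorname{diag}(0,t)$ has length at most $3$ for $0<t<1$, whereas $L(\operatorname{diag}(0,-t))\to\infty$ as $t\to1$.
- Badea and Seifert [6] studied powers of products of projections through the numerical range. Arlinskii [7] studied sectorial classes of contractions that are closed under powers. These are operator-norm conditions, while the length depends on a whole sequence of singular values.
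- Hansen and Hochstenbach [8] and Yu and Diakonikolas [9] analyze the spectrum and convergence of a sweep whose rows are given.

For any strict contraction $Q$, put
$$D_Q=(I-Q^TQ)^{1/2},\qquad X_Q=D_Q^{-1}(I-Q)D_Q^{-1}.$$
Let $s_1\ge s_2\ge\cdots$ denote singular values. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ are always absolute. We prove that
$$\max_A L(Q^k)\asymp m\min\{k,\ln n\}\qquad(m\ge n\ge3,\ k\ge1),\tag{1.3}$$
where $A$ ranges over the $m\times n$ matrices of rank $n$ with unit rows. We also prove that every real singular strict contraction satisfies
$$L(Q)\asymp\nu(Q):=\operatorname{tr}X_Q+\max_j j\,s_j(X_Q).\tag{1.4}$$
To our knowledge, both statements are new.

Section 2 generalizes (1.2) and gives the lower bound in (1.4). Section 3 bounds the length by the trace norm of $X_Q$, and Section 4 sharpens this to (1.4). Section 5 proves the upper bound in (1.3) and treats the symmetric method. Section 6 lists the construction as an algorithm, and Section 7 gives a test problem attaining (1.3).

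## 2. The generalized standard form and a lower bound for the length

The length satisfies $L(SS')\le L(S)+L(S')$, and each set $\{S:L(S)\le m\}$ is compact. Also $L(S\oplus I)=L(S)$, because a vector fixed by a product of orthogonal projections is fixed by every factor.

Write $\|Y\|_1=\sum_js_j(Y)$ and $\|Y\|_w=\max_jj\,s_j(Y)$, and let $\|Y\|_F$ be the Frobenius norm. For matrices of order $n$,
$$\|Y\|_w\le\|Y\|_1\le(1+\ln n)\|Y\|_w,\qquad\|Y+Y'\|_w\le2\|Y\|_w+2\|Y'\|_w.\tag{2.1}$$
For positive definite $D$ we abbreviate $[Y]_D=D^{-1}YD^{-1}$. The identity
$$(I-S)+(I-S)^T=(I-S^TS)+(I-S)^T(I-S),$$
applied to $S$ and $S^T$, shows that every contraction $S$ satisfies
$$\|(I-S)D^{-1}\|_F^2,\quad\|D^{-1}(I-S)\|_F^2,\quad\operatorname{tr}[I-SS^T]_D\ \le\ 2\operatorname{tr}[I-S]_D.\tag{2.2}$$
It also gives $X_Q+X_Q^T\succeq I$. Hence $s_j(X_Q)\ge1/2$ and $n\le2\operatorname{tr}X_Q$.

If $I-S^TS\succeq cD^2$ with $c>0$, then $X_S=J^T[I-S]_DJ$, where $J=DD_S^{-1}$ and $\|J\|^2\le1/c$. Since $[I-S]_D$ has a positive semidefinite symmetric part,
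$$s_j(X_S)\le c^{-1}s_j([I-S]_D),\qquad\operatorname{tr}X_S\le c^{-1}\operatorname{tr}[I-S]_D.\tag{2.3}$$

**Definition 2.1.** A **standard pair** of order $q$ consists of $B\in\mathbb R^{q\times n}$ and $F\in\mathbb R^{q\times q}$ with $F+F^T=2BB^T$. Its **compatible matrix** and **iteration matrix** are
$$C=2(I+F)^{-1},\qquad Q=I-B^TC^TB.$$
The eigenvalues of $F$ are its **poles**.

**Remark 2.2.** Standard pairs are finite-dimensional Livšic colligations, and part (iii) below is their classical product rule [10]. Replacing $(B,F)$ by $(O^TB,O^TFO)$, with $O$ orthogonal, does not change $Q$.

**Lemma 2.3.**

(i) *With $V=C^TB$, we have $I-Q=V^TC^{-1}V$ and $I-Q^TQ=V^TV$.*

(ii) *Every strict contraction $Q$ is the iteration matrix of the pair $B=D_Q^{-1}(I-Q)^T$, $F=2X_Q-I$.*

(iii) *If $(B_1,F_1)$ and $(B_2,F_2)$ have iteration matrices $Q_1$ and $Q_2$, then*
$$B=\begin{pmatrix}B_1\\B_2\end{pmatrix},\qquad F=\begin{pmatrix}F_1&2B_1B_2^T\\0&F_2\end{pmatrix}$$
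*is a pair with iteration matrix $Q_2Q_1$. Every pair with block upper triangular $F$ has this form.*

(iv) *If $\mu_j$ are the poles, then $\|C^{-1}\|\le1+\max_j|\mu_j|+\operatorname{tr}F$.*

*Proof.* (i) The first identity is immediate. The second follows from $I-Q=B^TV$ and $C^{-1}+C^{-T}=I+BB^T$.

(ii) The identity before (2.2) gives $F+F^T=2BB^T$. Moreover $C=X_Q^{-1}$, so $C^TB=D_Q$ and $B^TC^TB=I-Q$.

(iii) The matrix $C$ has diagonal blocks $C_1,C_2$ and upper block $-C_1B_1B_2^TC_2$. Substitution gives $Q=Q_2Q_1$. For the converse, the upper block of $F$ is forced by $F+F^T=2BB^T$.

(iv) In a complex Schur basis, the strictly upper part of $F$ is that of $2BB^T$. Its Frobenius norm is at most $2\operatorname{tr}BB^T=2\operatorname{tr}F$. ∎

A pair of order one has $B=u^T$, $F=g=\|u\|^2$ and iteration matrix
$$I-\frac{2}{1+g}uu^T.\tag{2.4}$$
For $g=1$ this is a hyperplane projection. By (iii) and the real Schur form,
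$$L(Q)\le m\iff Q\text{ comes from a pair of order }m\text{ whose poles all equal }1.\tag{2.5}$$
The triangular pairs in (2.5) are Kang's standard forms (1.2).

**Theorem 2.4.** *If $Q$ is a strict contraction and $L(Q)\le m$, then $\operatorname{tr}X_Q\le m$ and $\|X_Q\|_w\le5m$. In particular, $\nu(Q)\le6L(Q)$.*

*Proof.* Take the pair in (2.5) and write $F=BB^T+K$ with $K$ skew-symmetric. For $s>0$,
$$(1+s)^m=\det(I+sK)\det\big(I+sB^T(I+sK)^{-1}B\big).$$
The last determinant is at least $1$, since the eigenvalues of that real matrix have real part at least $1$. Therefore
$$\prod_j\big(1+s^2s_j(K)^2\big)^{1/2}\le\exp(ms).$$
Taking $s=1/s_j(K)$ when $s_j(K)>0$ gives $j\,s_j(K)\le2m/\ln2<3m$.

Now $C^{-1}=\frac12(I+BB^T)+\frac12K$, and the first term is positive definite with trace $m$. So $\|C^{-1}\|_w\le5m$ by (2.1). By Lemma 2.3(i), $O=VD_Q^{-1}$ has orthonormal columns and $X_Q=O^TC^{-1}O$. Both bounds follow. ∎

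The estimate for $K$ is a finite form of the classical weak type bound for triangular truncation [11].

## 3. An upper bound for the length in the trace norm

In Sections 3 and 4 we assume $n\ge2$. For $n=1$ the only singular matrix is $0$, and its length is $1$.

**Lemma 3.1.** *Let $v,y$ lie in a plane $\Pi\subset\mathbb R^n$, with $\|y\|<\|v\|=1$. Let $S$ be the identity on $\Pi^\perp$ and the map $x\mapsto(v^Tx)y$ on $\Pi$. Then*
$$L(S)\le5+\pi^2\frac{\|v-y\|^2}{1-\|y\|^2}.$$

*Proof.* Let $\theta\in[0,\pi]$ be the angle between $v$ and $y$, with $\theta=0$ if $y=0$. Then $\theta\le\pi\|v-y\|$. Put $l=\max\{2,\lceil\theta^2/(1-\|y\|^2)\rceil\}$.

Within $\Pi$, project successively onto the lines at angles $0,\theta/l,\ldots,\theta$ from $v$. The image of $v$ lies on the ray at angle $\theta$, and its squared norm is
$$\cos^{2l}(\theta/l)\ge1-\theta^2/l\ge\|y\|^2.$$
Two more projections, away from the last line and back, multiply it by any desired number in $[0,1]$. ∎

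**Corollary 3.2.** *If a pair of order $q$ has only real poles and $P$ is a hyperplane projection, then its iteration matrix satisfies $L(QP)\le1+5q+\pi^2\operatorname{tr}F$.*

*Proof.* By Lemma 2.3(iii), $Q$ is a product of $q$ matrices (2.4). We multiply them onto $P$ one at a time. If the last normal used so far is $f$, the next factor $R$ may be replaced by $R(I-ff^T)$.

Take a plane containing $u$ and $f$, and a unit vector $v\perp f$ in it. If $Rv=v$, then $R(I-ff^T)=I-ff^T$. Otherwise Lemma 3.1 applies with $y=Rv$, and $\|v-Rv\|^2=g(1-\|Rv\|^2)$. ∎

Nonreal poles will be moved with the help of a kernel vector. For a unit vector $e$, write $P=I-ee^T$.

**Definition 3.3.** A matrix $Q$ is **reduced** if $Q=PQP$ for some such $e$. A **block** is a standard pair with $Be=0$ that either has order one, or has order two and
$$F=\begin{pmatrix}g_1&\kappa\\-\kappa&g_2\end{pmatrix},\qquad0\le g_1\le g_2,\quad\kappa>0.$$
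We put $g=\operatorname{tr}F$, and $\kappa=0$ for order one.

**Lemma 3.4.** *A reduced strict contraction $Q$ is a product of matrices $PSP$, where each $S$ is the iteration matrix of a block. Summing or counting over these blocks,*
$$\sum(1+g)\lesssim\operatorname{tr}X_Q,\qquad\sum\kappa\lesssim\|X_Q\|_1,\qquad\#\{\kappa\ge x\}\lesssim\|X_Q\|_w/x\quad(x>0).$$

*Proof.* Apply Lemma 2.3(ii) on $e^\perp$, and bring $F$ to real Schur form. An orthogonal change of basis puts each $2\times2$ diagonal block into the stated form. Lemma 2.3(iii) gives the factorization, and taking the trace gives the first bound.

The two nonreal poles of a block satisfy $|\mu|^2=g_1g_2+\kappa^2\ge\kappa^2$. Also $s_j(F)\le4s_j(X_Q)$. Order the poles by decreasing modulus. Weyl's inequalities $\prod_{i\le j}|\mu_i|\le\prod_{i\le j}s_i(F)$ [12, §3.3] give
$$\sum_j|\mu_j|\le\|F\|_1,\qquad|\mu_j|\le(j!)^{-1/j}\|F\|_w\le3\|F\|_w/j.\qquad∎$$

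The next construction imitates the termination of a lossless network by one resistor in Darlington synthesis [13].

**Lemma 3.5.** *Consider a block of order two with rows $u_1^T,u_2^T$ and iteration matrix $S$. Let $G\in\mathbb R^{r\times r}$ satisfy $G+G^T=2hh^T$ for a vector $h$. Let $\xi$ be the first coordinate vector of $\mathbb R^r$, and put $1/t=\xi^T(I+G)^{-1}\xi$. Then*
$$\hat B=\begin{pmatrix}u_1^T\\\sqrt t\,\xi u_2^T+he^T\end{pmatrix},\qquad\hat F=\begin{pmatrix}g_1&\kappa\sqrt t\,\xi^T\\-\kappa\sqrt t\,\xi&tg_2\xi\xi^T+G\end{pmatrix}$$
*is a standard pair, and its iteration matrix satisfies $P\hat SP=PSP$.*

*Proof.* The vectors $u_1,u_2,e$ are orthogonal and $\|u_i\|^2=g_i$, so $\hat F+\hat F^T=2\hat B\hat B^T$.

Put $\Omega=\operatorname{diag}(1,\sqrt t)$. Eliminating the last $r-1$ coordinates of $I+\hat F$ leaves the Schur complement $\Omega(I+F)\Omega$. Thus the leading $2\times2$ block of $\hat C$ is $\Omega^{-1}C\Omega^{-1}$. The matrix $\hat BP$ consists of $\Omega B$ followed by zero rows, which proves the claim. ∎

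**Lemma 3.6.** *Every block satisfies $L(PSP)\lesssim1+g+\kappa$.*

*Proof.* Order one is covered by Corollary 3.2. For order two, it suffices to choose $G$ with $r\le2$ so that the poles of $\hat F$ are real and $\operatorname{tr}\hat F\lesssim1+g+\kappa$.

First take $G=hh^T$ with $h=\sqrt{\kappa/11}\,(\sqrt{60},\sqrt6)^T$. Then $t=1+60\kappa/(11+6\kappa)$. As $(1+g)/\kappa\to0$,
$$\frac{\hat F}{\kappa}\to\begin{pmatrix}0&\sqrt{11}&0\\-\sqrt{11}&60/11&\sqrt{360}/11\\0&\sqrt{360}/11&6/11\end{pmatrix}.$$
The limit has characteristic polynomial $x^3-6x^2+11x-6$, with simple roots $1,2,3$. So this choice works when $1+g\le\varepsilon_1\kappa$, for an absolute $\varepsilon_1>0$.

Otherwise take the scalar $G=t-1$, where $t$ is an absolute constant with $\varepsilon_1(t-1)\ge4\sqrt t$. The two diagonal entries of $\hat F$ differ by at least $(t-1)(1+g_2)\ge2\kappa\sqrt t$. Hence the poles are real, and their sum is $\lesssim1+g$. ∎

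**Lemma 3.7.** *Every singular strict contraction factors as $Q=SQ'$, where $L(S)\lesssim\operatorname{tr}X_Q$ and $Q'$ is a reduced strict contraction with $\|X_{Q'}\|_1\lesssim\|X_Q\|_1$ and $\nu(Q')\lesssim\nu(Q)$.*

*Proof.* Put $D=D_Q$ and $\tau=\operatorname{tr}X_Q\ge1$. Choose unit vectors with $Qe=0$, $Q^Tf=0$ and $e^Tf\ge0$. If $f=e$, take $S=P$ and $Q'=Q$.

Otherwise write $f=e\cos\theta+v\sin\theta$, with a unit vector $v\perp e$ and $0<\theta\le\pi/2$. Set
$$v'=v\cos\theta-e\sin\theta,\qquad z=Q^Tv',\qquad\lambda=\Big(1+\frac{\sin^2\theta}{4\tau}\Big)^{1/2},\qquad Q'=Q+(\lambda v-v')z^T.$$
Then $Q'$ is reduced. Moreover $Q=SQ'$, where $S$ is the map of Lemma 3.1 for $\Pi=\operatorname{span}\{e,f\}$ and $y=v'/\lambda$. We have
$$\lambda v-v'=(\lambda-\cos\theta)v+e\sin\theta,\qquad0\le\lambda-\cos\theta\le2\sin^2\theta.$$
So $\|\lambda v-v'\|\le3\sin\theta$, and $L(S)\le5+36\pi^2\tau$.

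The matrix $D$ fixes $e$ and preserves $e^\perp$. Also $(I-Q)^Tf=f$ and $(I-Q)^Te=e+z\sin\theta$, with $z\perp e$. Hence (2.2) gives
$$\|D^{-1}v\|\sin\theta\le\sqrt{2\tau},\qquad\|D^{-1}z\|\sin\theta\le\sqrt{2\tau}.$$
It follows that $\|[Q'-Q]_D\|_1\le6\tau$ and
$$I-Q'^TQ'=D^2-(\lambda^2-1)zz^T\succeq D^2/2.$$
Now apply (2.3) and (2.1). ∎

Lemmas 3.7, 3.4 and 3.6 together prove the following theorem.

**Theorem 3.8.** *Every real singular strict contraction satisfies $L(Q)\lesssim\|X_Q\|_1$.*

## 4. The order of the length of an iteration matrix

Theorems 2.4 and 3.8 can differ by a factor of order $\ln n$, because Section 3 spends separate projections on each block. We now let the blocks with large $\kappa$ share their projections. The construction is first approximate, and the following lemma makes it exact.

**Lemma 4.1.** *Let $Q$ be a strict contraction, $D=D_Q$, and $S$ a contraction. Suppose that*
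$$Qe=Se=0,\qquad S^TS-Q^TQ\succeq\tfrac14PD^2P,\qquad\operatorname{tr}X_Q+\|[S-Q]_D\|_1\le\rho.$$
*Then $Q=S'S$ with $L(S')\lesssim\rho$.*

*Proof.* Take a unit vector $f$ with $S^Tf=0$, and put $\hat S=S+fe^T$. Then $\hat S^T\hat S-Q^TQ\succeq D^2/4$. Thus $\hat S$ is invertible, and $S'=Q\hat S^{-1}$ is a singular strict contraction. Since $S=\hat SP$, we have $S'S=Q$.

Next, $X_{S'}=J^T[\hat S^T(\hat S-Q)]_DJ$, where $J=D\hat S^{-1}D_{S'}^{-1}$ has norm at most $2$. We expand
$$[\hat S^T(\hat S-Q)]_D=[S-Q]_D+D^{-1}fe^T-\big((I-\hat S)D^{-1}\big)^T\big((\hat S-Q)D^{-1}\big).$$
By (2.2), both $(I-S)D^{-1}$ and $(I-Q)D^{-1}$ have Frobenius norm at most $\sqrt{2\rho}$. In particular, $\|D^{-1}f\|=\|D^{-1}(I-S)^Tf\|\le\sqrt{2\rho}$. All three terms therefore have trace norm $\lesssim\rho$, and Theorem 3.8 applies. ∎

The next step separates the poles from one another and from the imaginary axis.

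**Lemma 4.2.** *Every reduced strict contraction $Q$ comes from a standard pair with the following properties.*

(i) *Its order $q$, the trace of $F$, and the moduli of its poles are $\lesssim\nu(Q)$.*

(ii) *Its poles $\mu_j\ne1$ are simple and nonreal, with positive real parts.*

(iii) *There is a positive integer $p\lesssim\nu(Q)$ such that*
$$\sum_j\frac{|\zeta_j|^p}{\delta_j}\le\frac1{20},\qquad\text{where}\quad\zeta_j=\frac{\mu_j-1}{\mu_j+1},\quad\delta_j=|\zeta_j|^q\prod_{i\ne j}\Big|\frac{\zeta_i-\zeta_j}{1-\bar\zeta_i\zeta_j}\Big|.\tag{4.1}$$

*Proof.* Use Lemma 3.4, and choose $\rho\asymp\nu(Q)$ so that $\sum(1+g)\le\rho$ and $\#\{\kappa\ge x\}\le\rho/x$. The $l$-th largest $\kappa$ is then at most $\rho/l$.

Call a block *oscillatory* if $1+g\le\varepsilon_2\kappa$, where the absolute constant $\varepsilon_2$ is fixed below. By Lemma 3.6, the other blocks can be replaced by $\lesssim\rho$ projections in total. These contribute only poles equal to $1$.

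*Step 1: one oscillatory block.* Apply Lemma 3.5 with
$$G=\kappa\begin{pmatrix}0&\alpha&0\\-\alpha&\gamma&\beta\\0&-\beta&0\end{pmatrix},\qquad\gamma=\max\Big\{\frac g\kappa,\ \varepsilon_2\sqrt{\frac\kappa\rho}\Big\},\qquad\alpha,\beta>0.$$
Here $t=1+\alpha^2/(\beta^2+\gamma/\kappa+1/\kappa^2)$. So $\hat F/\kappa$ depends smoothly on $(\alpha,\beta)$ and on
$$\eta=(g_1/\kappa,\ g_2/\kappa,\ \gamma,\ 1/\kappa)\in[0,\varepsilon_2]^4.$$

At $\eta=0$, this matrix is skew-symmetric and tridiagonal, with characteristic polynomial $x^4+t(1+\beta^2)x^2+t\beta^2$. Its roots are $\pm\mathrm i\omega_1,\pm\mathrm i\omega_2$ with $0<\omega_1<1<\omega_2$. The map $(\alpha,\beta)\mapsto(\omega_1,\omega_2)$ is a diffeomorphism onto this region, with inverse given by
$$t=1+(1-\omega_1^2)(\omega_2^2-1),\qquad\beta^2=\omega_1^2\omega_2^2/t,\qquad\alpha^2=(t-1)\beta^2.$$

Write the reciprocals of the poles of $\hat F$ as $z=d+\mathrm i\phi$. For small $\varepsilon_2$, the implicit function theorem and compactness let us prescribe the two positive values of $\phi$ arbitrarily in
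$$[2/\kappa,\ 3/\kappa]\quad\text{and}\quad[1/(3\kappa),\ 1/(2\kappa)].\tag{4.2}$$
The parameters $(\alpha,\beta)$ stay in a fixed compact subset of $(0,\infty)^2$. The poles satisfy $|\mu|\asymp\kappa$, and $|z|\le1/2$.

For a unit eigenvector $w$ of $\hat F$,
$$\operatorname{Re}\mu=g_1|w_1|^2+tg_2|w_2|^2+\kappa\gamma|w_3|^2.$$
At $\eta=0$ we have $w_4\ne0$, because the matrix is irreducible and tridiagonal. Its last row then gives $w_3\ne0$. By compactness, $|w_3|\gtrsim1$ for small $\varepsilon_2$, which we now fix. Consequently $\operatorname{Re}\mu\asymp\kappa\gamma$ and $d\asymp\gamma/\kappa$.

Whatever choices are made in (4.2), the points $z_j=d_j+\mathrm i\phi_j$ of all oscillatory blocks therefore satisfy
$$\sum_j\operatorname{Re}\mu_j\asymp\sum_j\frac{d_j}{\phi_j^2}\asymp\sum\kappa\gamma\le\rho+\rho\sum_{l\ge1}l^{-3/2}\lesssim\rho.\tag{4.3}$$
The four points of the block with the $l$-th largest $\kappa$ satisfy
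$$\rho d_j\gtrsim\sqrt{\rho/\kappa}\ge\sqrt l.\tag{4.4}$$

*Step 2: choosing the positions.* We choose the parameters of the blocks in order of nonincreasing $\gamma/\kappa$, leaving their order in the product unchanged. For a small absolute $c>0$, we require each new value $\phi$ to satisfy
$$|\phi-\phi_i|\ge\frac c\rho\ \text{ for all earlier }i,\qquad U(\phi):=\sum_{i\text{ earlier}}\frac{d_i}{d_i^2+(\phi-\phi_i)^2}\le\frac\rho c.\tag{4.5}$$

To see that this is possible, note that a point with $|\phi_i|\le6/\kappa$ comes from a block whose parameter is at least $\kappa/18$. There are at most $72\rho/\kappa$ such points, and each contributes at most $\pi$ to the integral of $U$. The other points satisfy $|\phi-\phi_i|\ge|\phi_i|/2$ on the intervals (4.2). By (4.3), they contribute $\lesssim\rho$ to $U$ there.

Markov's inequality now shows that (4.5) excludes a set of measure $\lesssim c/\kappa$. Each interval in (4.2) has length at least $1/(6\kappa)$, so a choice exists. By conjugate symmetry, (4.5) also holds at $-\phi$. The four values within one block differ by at least $2/(3\rho)$. Thus all the $\phi_j$ are $c/\rho$-separated.

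Joining the factors by Lemma 2.3(iii) gives a pair with properties (i) and (ii).

*Step 3: estimating $\delta_j$.* Since $\zeta_j=(1-z_j)/(1+z_j)$, we have $\ln(1/|\zeta_j|)\asymp d_j$ and
$$\ln\frac1{\delta_j}=q\ln\frac1{|\zeta_j|}+\frac12\sum_{i\ne j}\ln\Big(1+\frac{4d_id_j}{|z_i-z_j|^2}\Big).$$
There is an absolute $c_1\ge2$ such that $d_i\le c_1d_j$ whenever $z_i$ was chosen together with or after $z_j$.

The terms with $d_i\le c_1d_j$ contribute $\lesssim\rho d_j$, by separation and the inequality $\sum_{l\ge1}\ln(1+x^2/l^2)\le\pi x$. The other terms come from earlier points and satisfy
$$|z_i-z_j|^2\ge\tfrac14\big(d_i^2+(\phi_i-\phi_j)^2\big).$$
By (4.5), they also contribute $\lesssim\rho d_j$. Hence $\ln(1/\delta_j)\lesssim\rho d_j$.

By (4.4), if $p$ is a sufficiently large absolute multiple of $\rho$, rounded up, then the sum in (4.1) is at most $4\sum_{l\ge1}\exp(-10\sqrt l)<1/20$. ∎

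We shall use the shift model of a contraction [14], which we recall in our notation. Let $Z$ be the backward shift on the square-summable sequences $f=(f_0,f_1,\ldots)$ in $\mathbb R^n$, and let $Ef=f_0$.

Suppose a pair has all its poles in the open right half-plane. Then $N=I-C=(F-I)(F+I)^{-1}$ has spectral radius less than one, and $I-N^TN=VV^T$. Therefore $x\mapsto(V^TN^lx)_{l\ge0}$ is an isometry onto a $Z$-invariant space $\mathcal H$. It carries $N$ to $Z|_{\mathcal H}$ and $V^T$ to $E_{\mathcal H}=E|_{\mathcal H}$.

Conversely, every finite-dimensional $Z$-invariant space $\mathcal H$ defines a standard pair. In an orthonormal basis, take $C=I-Z|_{\mathcal H}$, $F=2C^{-1}-I$ and $B=C^{-T}E_{\mathcal H}^T$. Its iteration matrix satisfies
$$I-Q_{\mathcal H}=E_{\mathcal H}C^{-1}E_{\mathcal H}^T,\qquad I-Q_{\mathcal H}^TQ_{\mathcal H}=E_{\mathcal H}E_{\mathcal H}^T.\tag{4.6}$$
In words, $(I-Q_{\mathcal H})x$ is obtained by projecting $(x,0,0,\ldots)$ onto $\mathcal H$ and summing the resulting sequence. By Lemma 2.3(iii), an invariant subspace $\mathcal K\subset\mathcal H$ gives a factorization $Q_{\mathcal H}=\tilde QQ_{\mathcal K}$, in which $\tilde Q$ carries the remaining poles.

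The next proof absorbs the separated poles into one long Jordan block. It is related in spirit to approximation by nilpotent operators [15].

**Lemma 4.3.** *Let $Q$ be a reduced strict contraction and $D=D_Q$. There is a matrix $S$ with*
$$L(S)\lesssim\nu(Q),\qquad Se=0,\qquad I-S^TS\preceq3D^2,\qquad\|[S-Q]_D\|_1\lesssim\nu(Q).$$

*Proof.* Write $\nu=\nu(Q)$ and $\varepsilon=1/20$. Let $\mathcal H$ be the space of the pair in Lemma 4.2. If all poles equal $1$, take $S=Q$.

Otherwise put $\psi_j=(1-|\zeta_j|^2)^{1/2}(\zeta_j^l)_{l\ge0}$. The complexification of $\mathcal H$ is spanned by sequences annihilated by $Z^q$ and by eigenvectors $w_j\psi_j$, where $w_j\in\mathbb C^n$ are unit vectors. We choose conjugate vectors $w_j$ for conjugate poles.

The operator $Z^q\prod_{i\ne j}(Z-\zeta_i)(I-\bar\zeta_iZ)^{-1}$ is a contraction. Applying it shows that
$$f=f'+\sum_ix_i\psi_i,\quad Z^qf'=0,\quad x_i\in\mathbb C^n\quad\Longrightarrow\quad\|x_j\|\le\|f\|/\delta_j.\tag{4.7}$$

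*Step 1: giving every eigenvector a component along $e$.* Choose numbers $\beta_j$, respecting conjugation, so that $|\beta_j|=|\zeta_j|^p$ and $\alpha_j=e^Tw_j+\beta_j$ satisfies $|\alpha_j|\ge|\beta_j|$. Define a real operator $\Gamma$ on $\mathcal H$ by
$$\Gamma(w_j\psi_j)=\beta_je\psi_j,\qquad\Gamma=0\ \text{ on }\mathcal H\cap\ker Z^q.$$
It commutes with $Z$. By (4.7) and (4.1), $\|\Gamma\|_1\le\varepsilon$.

Put $Jf=f+\Gamma f$, $H=J^TJ$ and $\mathcal H_1=J\mathcal H$. This space is invariant, and we write $Q_1=Q_{\mathcal H_1}$. Let $Y=D^{-1}E_{\mathcal H}$ and $Y_1=D^{-1}EJ$. Using (4.6) and $De=e$, we get
$$\|Y\|=1,\qquad\|Y_1-Y\|_1\le\varepsilon,\qquad\|H-I\|_1\le3\varepsilon,\qquad H\succeq(1-\varepsilon)^2I.$$
Since $JH^{-1/2}$ is an isometry onto $\mathcal H_1$, formula (4.6) gives
$$[I-Q]_D=YC^{-1}Y^T,\qquad[I-Q_1]_D=Y_1C^{-1}H^{-1}Y_1^T,\qquad[I-Q_1^TQ_1]_D=Y_1H^{-1}Y_1^T.$$
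Lemma 2.3(iv) gives $\|C^{-1}\|\lesssim\nu$. Hence
$$\|[Q_1-Q]_D\|_1\lesssim\nu,\qquad I-Q_1^TQ_1\preceq2D^2.\tag{4.8}$$

*Step 2: inserting a delay.* Let $\Delta$ be the isometry that delays the $e$-component of a sequence by $2p$ places and leaves its other components unchanged. Let $\mathcal P$ consist of the sequences of multiples of $e$ supported in the first $2p$ places.

Since $Z\Delta f-\Delta Zf\in\mathcal P$, the orthogonal sum $\mathcal H_2=\mathcal P\oplus\Delta\mathcal H_1$ is invariant. Its poles are those of $\mathcal H$, together with $2p$ further poles equal to $1$. The map $\Delta$ preserves sums, and it fixes $(x,0,\ldots)$ when $x\perp e$. By the description after (4.6), $Q_{\mathcal H_2}P=Q_1P$.

Modulo $\mathcal P$, we have $\Delta J(w_j\psi_j)=(\alpha_j\zeta_j^{-2p}e+Pw_j)\psi_j$. So the complexification of $\mathcal H_2$ contains the eigenvectors
$$h_j=\big(e+\zeta_j^{2p}\alpha_j^{-1}Pw_j\big)\psi_j.$$
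Let $\mathcal K$ be the space of real sequences in their span. It carries all poles other than $1$. By (2.5),
$$Q_{\mathcal H_2}=\tilde QQ_{\mathcal K},\qquad L(\tilde Q)\le q+2p\lesssim\nu.$$

Furthermore,
$$\|D^{-1}PEh_j\|=|\zeta_j^{2p}/\alpha_j|\,\|PY(w_j\psi_j)\|\le|\zeta_j|^p.$$
By (4.7), the coefficient of $h_j$ is a functional of norm at most $1/\delta_j$. Thus $\|D^{-1}PE_{\mathcal K}\|_1\le\varepsilon$. The remaining part $ee^TE_{\mathcal K}$ has rank at most one, so $\|D^{-1}E_{\mathcal K}\|_1\le1+\varepsilon$. Applying (4.6) and Lemma 2.3(iv) to $\mathcal K$ yields
$$\|[I-Q_{\mathcal K}]_D\|_1\lesssim\nu.\tag{4.9}$$

*Step 3: the remaining factor.* Put $R=(Q^TQ)^{1/2}$. It commutes with $D$, and satisfies $Re=0$ and $0\preceq I-R\preceq D^2$. Define
$$S=Q_1R=\tilde Q(Q_{\mathcal K}R).$$
The matrix $Q_{\mathcal K}R$ is singular, and
$$I-(Q_{\mathcal K}R)^T(Q_{\mathcal K}R)\succeq D^2,\qquad[I-Q_{\mathcal K}R]_D=[I-R]_D+[I-Q_{\mathcal K}]_DR.$$
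By (4.9), (2.3) and Theorem 3.8, its length is $\lesssim n+\nu\lesssim\nu$. So $L(S)\lesssim\nu$.

By (4.8), $I-S^TS=D^2+R(I-Q_1^TQ_1)R\preceq3D^2$. Finally,
$$[Q_1-S]_D=[I-R]_D-\big(D^{-1}(I-Q_1)\big)\big((I-R)D^{-1}\big).$$
By (2.2) and (4.8), this has trace norm $\lesssim n+\sqrt{\nu n}\lesssim\nu$. Together with (4.8), it gives the last assertion. ∎

**Theorem 4.4.** *There is an absolute constant $c_0$ such that every real singular strict contraction satisfies*
$$\tfrac16\nu(Q)\le L(Q)\le c_0\,\nu(Q).$$

*Proof.* The lower bound is Theorem 2.4. For the upper bound, Lemma 3.7 lets us assume that $Q$ is reduced. Put $D=D_Q$, and write $Q=O(I-D^2)^{1/2}$ with $O$ orthogonal and $Oe=e$. Define
$$Q_0=OP(I-D^2/4)^{1/2}.$$
This is a reduced strict contraction with $D_{Q_0}^2=ee^T+\frac14PD^2P$. Hence $D^2/4\preceq D_{Q_0}^2\preceq D^2$.

We have $Q_0-Q=OD^2\Phi$, where $\Phi$ commutes with $D$ and $\|\Phi\|\le1$. By (2.2),
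$$\|D^{-1}OD\|_F^2=\operatorname{tr}[I-QQ^T]_D\le2\operatorname{tr}X_Q.$$
Therefore $\|[Q_0-Q]_D\|_1\le\sqrt n\,\|D^{-1}OD\|_F\le2\operatorname{tr}X_Q$. By (2.3), $\nu(Q_0)\lesssim\nu(Q)$.

Apply Lemma 4.3 to $Q_0$. The resulting $S$ satisfies $L(S)\lesssim\nu(Q)$ and $\|[S-Q]_D\|_1\lesssim\nu(Q)$. On $e^\perp$ we have $I-S^TS\preceq\frac34D^2$, so $S^TS-Q^TQ\succeq\frac14PD^2P$. Lemma 4.1 completes the proof. ∎

**Remark 4.5.** Let $\sigma_i$ be the singular values of a Kaczmarz–Tanabe matrix $Q$. Since $\|X_Q\|_1\le2\|D_Q^{-1}\|_F^2$, its sweep can be reproduced with $O\big(\sum_{i=1}^n(1-\sigma_i)^{-1}\big)$ equations, however large $m$ is.

## 5. The length of the multi-step Kaczmarz–Tanabe type methods

We now show that taking powers increases $\|X_Q\|_1$ by at most a constant factor. The reason is that $Q^l(I-Q)$ can be factored around $I-Q$ in many ways. The following lemma converts this freedom into a gain.

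**Lemma 5.1.** *Suppose that matrices of order $n$ satisfy $W=U_a^TGV_a$ for each of $j$ indices $a$, and that $\sum_aU_a^TU_a\preceq I$ and $\sum_aV_a^TV_a\preceq I$. Then $\|W\|_1\le\|G\|_1/j$.*

*Proof.* Fix $d\le n$. Let the columns of $O_1$ and $O_2$ be the first $d$ left and right singular vectors of $W$. Some index $a$ satisfies
$$\|U_aO_1\|_F^2+\|V_aO_2\|_F^2\le2d/j.$$
The product of the $d$ largest singular values is submultiplicative. Together with the arithmetic–geometric mean inequality, this gives
$$\prod_{i\le d}s_i(W)=\det(O_1^TWO_2)\le\prod_{i\le d}s_i(U_aO_1)\,s_i(G)\,s_i(V_aO_2)\le\prod_{i\le d}\frac{s_i(G)}j.$$
These product inequalities, valid for all $d$, imply the corresponding inequality for sums [12, §3.3]. ∎

**Theorem 5.2.** *For every real strict contraction $Q$ and every $k\ge1$,*
$$\|X_{Q^k}\|_1\le34\|X_Q\|_1.$$

*Proof.* Write $D_j=D_{Q^j}$, $D=D_1$ and $D_*=(I-QQ^T)^{1/2}$. Put $G=D_*^{-1}(I-Q)D^{-1}$. Both
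$$(I-Q)^{-T}D^2(I-Q)^{-1}\quad\text{and}\quad(I-Q)^{-1}D_*^2(I-Q)^{-T}$$
equal $(I-Q)^{-1}+(I-Q)^{-T}-I$. Inverting them shows that $G^TG=X_QX_Q^T$. Hence $\|G\|_1=\|X_Q\|_1$.

Let $k\ge2$, $j=\lfloor k/2\rfloor$ and $Y_i=[I-Q^i]_{D_k}$. Inserting $I=(Q^j)^TQ^j+D_j^2$ gives
$$Y_j=\sum_{l=j}^{2j-1}W_l+[D_j^2(I-Q^j)]_{D_k},\qquad W_l=[(Q^j)^TQ^l(I-Q)]_{D_k}.\tag{5.1}$$
For every $0\le a<j$, we have $W_l=U_a^TGV_a$ with
$$U_a=D_*(Q^a)^TQ^jD_k^{-1},\qquad V_a=DQ^{l-a}D_k^{-1}.$$
Telescoping gives
$$\sum_aU_a^TU_a=[D_j^2-D_j^4]_{D_k}\preceq I,\qquad\sum_aV_a^TV_a\preceq\sum_{i<k}[(Q^i)^TD^2Q^i]_{D_k}=I.$$
By Lemma 5.1, the sum in (5.1) has trace norm at most $\|X_Q\|_1$.

The last term in (5.1) has spectral norm at most $\sqrt2$. Indeed, $\|D_jD_k^{-1}\|\le1$ and
$$\|D_j(I-Q^j)x\|^2\le2\|D_jx\|^2+2\|D_jQ^jx\|^2=2\|D_{2j}x\|^2\le2\|D_kx\|^2.$$
Since $n\le2\|X_Q\|_1$, we obtain $\|Y_j\|_1\le4\|X_Q\|_1$.

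For any positive $a,b$,
$$Y_{a+b}=Y_a+Y_b-\big(D_k^{-1}(I-Q^a)\big)\big((I-Q^b)D_k^{-1}\big).$$
By (2.2), $\|Y_{a+b}\|_1\le2\|Y_a\|_1+2\|Y_b\|_1$. Thus $\|Y_{2j}\|_1\le16\|X_Q\|_1$. Also $\|Y_1\|_1\le\|X_Q\|_1$, so $\|Y_{2j+1}\|_1\le34\|X_Q\|_1$. One of $Y_{2j}$ and $Y_{2j+1}$ is $X_{Q^k}$. ∎

**Theorem 5.3.** *Let (1.1) have $m$ rows and rank $n\ge3$. For every $k\ge1$, its Kaczmarz–Tanabe matrix satisfies*
$$L(Q^k)\lesssim m\min\{k,\ln n\}.$$

*Proof.* Clearly $L(Q^k)\le km$. The matrix $Q^k$ is a singular strict contraction. By Theorems 3.8, 5.2 and 2.4, together with (2.1),
$$L(Q^k)\lesssim\|X_{Q^k}\|_1\le34\|X_Q\|_1\le170\,m(1+\ln n).\qquad∎$$

For the symmetric method an elementary argument suffices, and no logarithm appears.

**Theorem 5.4.** *A singular positive semidefinite strict contraction of order $n$ has length at most $2n-1$. Consequently, for $m\ge n\ge2$ and every $k\ge1$,*
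$$L\big((\bar QQ)^k\big)\le2m+2n-3.$$

*Proof.* Take an orthonormal eigenbasis $e,u_1,\ldots,u_{n-1}$ with eigenvalues $0,t_1,\ldots,t_{n-1}$. Let $R_i$ be the hyperplane projection with normal $\sqrt{t_i}\,e+\sqrt{1-t_i}\,u_i$. Then $PR_iP=P-(1-t_i)u_iu_i^T$. So the matrix equals $PR_1PR_2\cdots R_{n-1}P$.

For the second assertion, use $(\bar QQ)^k=\bar QQ(Q^TQ)^{k-1}$ and $L(\bar QQ)\le2m-2$. ∎

**Remark 5.5.** The first assertion also applies to all positive powers of $I-\lambda A^TMA$, where $M$ is positive definite and $\lambda=1/\|A^TMA\|$. With this step size, any number of Landweber or Cimmino steps is therefore one Kaczmarz sweep over at most $2n-1$ equations. This is a converse to the resemblance with SIRT noted in [3].

## 6. The related algorithm

The short system in Theorem 5.3 uses only the constructions of Section 3. If $k\le\ln n$, one may simply repeat the original rows. Otherwise one proceeds as follows.

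**Algorithm 1.** Replacing $k$ sweeps by one sweep.

1. Input $A$ and $k$, and form $Q^k$.
2. Factor $Q^k=SQ'$ by Lemma 3.7, and expand $S$ by Lemma 3.1 unless it is already a projection.
3. Compute the real Schur form of $2X_{Q'}-I$ on $e^\perp$, and read off the blocks of Lemma 3.4.
4. Replace each block of order two by the pair with real poles from Lemma 3.6.
5. Expand all these pairs into projections by Corollary 3.2.
6. Output the matrix $\tilde A$ of normals, in the order in which they act, and the matrix $\tilde AA^\dagger$.

Like the compatible matrix in (1.2), the output is independent of $b$ and $y_0$. The algorithm uses dense factorizations. We make no claim that it is numerically stable or that it gives a faster solver.

## 7. A test problem

The following family can be analyzed in closed form, so no floating-point experiments are used. For integers $p\ge r\ge1$ and $0<\theta\le1$, let
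$$Q(\theta)=0\oplus\bigoplus_{j=1}^r\exp(-\theta j/p)\begin{pmatrix}\cos\theta&-\sin\theta\\\sin\theta&\cos\theta\end{pmatrix},\qquad H_r=\sum_{j=1}^r\frac1j.$$
This matrix has order $2r+1$, and $Q(\theta)^k=Q(k\theta)$ when $k\theta\le1$.

Put $t_j=\exp(\theta(\mathrm i-j/p))$. Then $|1-t_j|\asymp\theta$ and $1-|t_j|^2\asymp\theta j/p$. The matrix $X_{Q(\theta)}$ is normal. Its eigenvalues are $1$, the numbers $x_j=(1-t_j)/(1-|t_j|^2)$, and their conjugates. They satisfy
$$|x_j|\asymp\frac pj,\qquad\operatorname{Re}x_j-\frac12=\frac{|1-t_j|^2}{2(1-|t_j|^2)}\asymp\frac{\theta p}j.$$
Theorem 4.4 therefore gives
$$L(Q(\theta))\asymp p\,(1+\theta H_r).\tag{7.1}$$
Thus the $r$ rotations can share $O(p)$ projections while $\theta\le1/H_r$, but they need about $pH_r$ projections when $\theta=1$.

**Theorem 7.1.** *For all $m\ge n\ge3$ and $k\ge1$, there is a real $m\times n$ matrix of rank $n$, with unit rows, whose Kaczmarz–Tanabe matrix satisfies*
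$$L(Q^k)\gtrsim m\min\{k,\ln n\}.$$
*Together with Theorem 5.3, this proves (1.3).*

*Proof.* By (7.1), there is an absolute $c_2$ such that $L(Q(\theta))\le c_2p$ whenever $\theta H_r\le1$. If $m<c_2$, the assertion follows from $L\ge1$. Otherwise take
$$p=\lfloor m/c_2\rfloor,\qquad r=\min\{p,\lfloor(n-1)/2\rfloor\},\qquad\theta=1/\max\{k,H_r\}.$$
Then $p\asymp m$, $r\asymp n$ and $H_r\asymp\ln n$. We have $L(Q(\theta))\le m$, whereas
$$L(Q(\theta)^k)\gtrsim p\,k\theta H_r=p\min\{k,H_r\}.$$

Factor $Q(\theta)$ into exactly $m$ projections, repeating one if necessary, and pad the normals with zeros so that they lie in $\mathbb R^n$. The resulting sweep is $Q(\theta)\oplus I$. Its $k$-th power has the same length as $Q(\theta)^k$.

Since $m\ge n$, an arbitrarily small perturbation of these unit rows has rank $n$. The sets $\{L\le l\}$ are closed, so a sufficiently small perturbation does not decrease the length of the $k$-th power. ∎

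## 8. Conclusion

For a real singular strict contraction $Q$, the number of Kaczmarz projections needed to produce it is determined, up to absolute constants, by the trace and the weak trace norm of $X_Q$.

For systems with $m$ rows and rank $n\ge3$, the worst-case length of the $k$-step Kaczmarz–Tanabe method has order $km$ until $k$ reaches about $\ln n$. It then stays of order $m\ln n$ for all larger $k$. The length of the $k$-step symmetric method is always less than $4m$.

We have not optimized the absolute constants. We also leave open whether the short system can be chosen sparse when $A$ is sparse.

## References

[1] S. Kaczmarz, Angenäherte Auflösung von Systemen linearer Gleichungen, Bull. Int. Acad. Polon. Sci. Lett. A 35 (1937) 355–357.

[2] K. Tanabe, Projection method for solving a singular system of linear equations and its applications, Numer. Math. 17 (1971) 203–214.

[3] C.-G. Kang, The standard forms and convergence theory of the Kaczmarz-Tanabe type methods for solving linear systems, arXiv:2211.00328.

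[4] K.-H. Kuo, P. Y. Wu, Factorization of matrices into partial isometries, Proc. Amer. Math. Soc. 105 (1989) 263–272.

[5] T. Oikhberg, Products of orthogonal projections, Proc. Amer. Math. Soc. 127 (1999) 3659–3669.

[6] C. Badea, D. Seifert, Ritt operators and convergence in the method of alternating projections, J. Approx. Theory 205 (2016) 133–148.

[7] Yu. M. Arlinskii, A class of contractions in Hilbert space, Ukrainian Math. J. 39 (1987).

[8] P. C. Hansen, M. E. Hochstenbach, On spectral properties and fast initial convergence of the Kaczmarz method, arXiv:2601.07498.

[9] R. Yu, J. Diakonikolas, Tight convergence bounds for the classical Kaczmarz method, arXiv:2609.32034.

[10] M. S. Brodskii, Triangular and Jordan Representations of Linear Operators, American Mathematical Society, 1971.

[11] I. C. Gohberg, M. G. Krein, Theory and Applications of Volterra Operators in Hilbert Space, American Mathematical Society, 1970.

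[12] R. A. Horn, C. R. Johnson, Topics in Matrix Analysis, Cambridge University Press, 1991.

[13] S. Darlington, Synthesis of reactance 4-poles which produce prescribed insertion loss characteristics, J. Math. and Phys. 18 (1939) 257–353.

[14] B. Sz.-Nagy, C. Foias, Harmonic Analysis of Operators on Hilbert Space, North-Holland, 1970.

[15] D. A. Herrero, Approximation of Hilbert Space Operators, Vol. I, Pitman, 1982.
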